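# Robust regression under max–min censoring: the identifiable schemes and almost sure convergence with rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Twice-censoring replaces a lifetime $T$ by $\max(\min(T,R),L)$. We study every scheme in which the recorded time is a max–min expression in $T$ and finitely many independent censoring variables, and the variable that produced it is known. The distributions are continuous, $T$ is bounded, and the probability of observing $T$ is positive between the endpoints of its support. We prove that the robust regression function is identifiable in this model if and only if the scheme is, up to time reversal, a directed Wheatstone bridge, possibly degenerate. Three alternating layers of censoring are of this kind, but four are not. For every such scheme we construct a kernel M-estimator. It is strongly uniformly consistent under continuity conditions. Under smoothness and domination conditions, and a support condition when the bridge is not degenerate, it converges almost surely (a.s.) at the complete-data rate. For every other scheme, no estimator is consistent throughout the model.

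**Key Words:** Coherent system, Identifiability, M-estimator, Robust regression, Strong consistency, Twice-censoring.

**Mathematical Subject Classification:** 62G08, 62G20, 62N01.

## 1. Introduction

Following Huber (1964) and Härdle (1984), the robust regression function $m(\mathbf x)$ of a response $T$ on a covariate $\mathbf X\in\mathbb R^d$ is the root in $\theta$ of
$$\mathbb E[\psi(T-\theta)\mid \mathbf X=\mathbf x]=0, \tag{1}$$
where $\psi$ is an increasing score function. Lemdani and Ould-Saïd (2017) estimated $m$ from right-censored data.

Patilea and Rolin (2006) introduced twice-censoring, in which one observes $\max(\min(T,R),L)$ or $\min(\max(T,L),R)$, together with its cause. Mean and quantile regression in this model were studied by Kebabi and Messaci (2012) and Volgushev and Dette (2013). Recently, Djelladj, Benseradj and Guessoum (2026) obtained for a kernel M-estimator the uniform a.s. rate
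$$\sqrt{\frac{\log n}{nh_n^d}}+h_n^2, \tag{2}$$
and pointed towards more complex censoring structures.

These works recover the distributions by undoing one censoring operation at a time. It is natural to ask for which structures a result like (2) can hold at all. Patilea and Rolin interpret their model as a three-component system whose failure time and cause of failure are recorded, so the question concerns general coherent systems.

Identification in such systems has mainly been studied for autopsy data, which reveal every component that has failed; see Meilijson (1981), Nowik (1990), Antoine, Doss and Hollander (1993) and Komarova (2013). Here only the cause is known. Polpo, Sinha and Pereira (2013) proposed estimators from such data for systems built from series and parallel blocks.

We answer the question for all max–min schemes, for bounded lifetimes and under the positivity condition that inverse probability weighting requires. Up to time reversal, the most general identifiable scheme is
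$$Y=\min\{\max(R_1,L_1),\ \max(L_1,T,L_2),\ \max(L_2,R_2)\}. \tag{3}$$
This is a directed Wheatstone bridge with $T$ on its cross link. It cannot be undone one operation at a time, and its identification is a nonlinear boundary value problem. Nevertheless, the rate (2) is attainable under the conditions of Section 3, with no assumption on the tails of the censoring variables. On the other hand, a fourth alternating layer of censoring already destroys identification.

Section 2 introduces the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and estimator

Put $C_0=T$. Let $C_1,\dots,C_k$ be independent of each other and of $(T,\mathbf X)$. Their distribution functions (df's) $F=(F_0,\dots,F_k)$ are continuous on $\mathbb R$.

A *scheme* is a known expression $Y$ in $C_0,\dots,C_k$, formed with max and min, that depends on $T$. Variables may occur several times. We set $\delta=j$ when $Y=C_j$, and observe $n$ independent copies of $(Y,\delta,\mathbf X)$.

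The event $\{Y\le t\}$ is a monotone Boolean function $f$ of the indicators $x_j=\mathbf 1_{\{C_j\le t\}}$. We also write $f$ for its multilinear extension, $f_j$ for its partial derivatives, and $\bar y=1-y$. The df $H$ of $Y$, the subdistributions $H_j(t)=\mathbb P(Y\le t,\delta=j)$ and the probability $G(t)=\mathbb P(\delta=0\mid T=t)$ satisfy
$$H=f(F),\qquad dH_j=f_j(F)\,dF_j,\qquad G=f_0(F). \tag{4}$$

Let $\mathcal P$ be the set of all $F$ for which the support of $T$ has finite endpoints $t_0<t_1$ and
$$g(F):=\min_{t_0\le t\le t_1}G(t)>0. \tag{5}$$
Let $\mathcal P_g=\{F\in\mathcal P:g(F)\ge g\}$. For twice-censoring, (5) follows from the support condition (13) of Djelladj et al. (2026).

A scheme is a *bridge* if it has the form (3), where $R_1,L_1,L_2,R_2$ are max–min expressions in four disjoint groups of censoring variables. We allow $R_i=+\infty$ or $L_i=-\infty$, and then call the bridge *degenerate*. The *reflection* of a scheme exchanges max and min, which amounts to reversing time.

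The weights are estimated by the minimum distance method of Wolfowitz (1957). Let $H_n$ denote the family of empirical subdistributions, and $H^F$ the family given by (4). Define
$$\rho(H,H')=\max_j\sup_I\Big|\sqrt{H_j(I)}-\sqrt{H'_j(I)}\Big|,\qquad \lambda_n=3\sqrt{\frac{\log n}{n}},$$
where $I$ ranges over intervals. Choose $\widehat F\in\mathcal P$ measurably so that it minimizes, to within $\lambda_n$, the criterion
$$\rho(H_n,H^F)+\lambda_n/g(F). \tag{6}$$
Put $\widehat G=f_0(\widehat F)$ and $w_n=1/\max\{\widehat G,g(\widehat F)\}$. The estimator $\widehat m(\mathbf x)$ is the root in $\theta$ of
$$\widehat\Psi(\mathbf x,\theta)=\frac1{nh_n^d}\sum_{i=1}^nK_d\Big(\frac{\mathbf x-\mathbf X_i}{h_n}\Big)\mathbf 1_{\{\delta_i=0\}}\,w_n(Y_i)\,\psi(Y_i-\theta). \tag{7}$$

## 3. Assumptions and main results

Let $\Omega\subset\mathbb R^d$ be compact, with a compact neighborhood $\Omega'$. Let $l$ be the density of $\mathbf X$, and put $\Psi(\mathbf x,\theta)=l(\mathbf x)\mathbb E[\psi(T-\theta)\mid\mathbf X=\mathbf x]$.

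**H** (i) $h_n\to0$ and $nh_n^d/\log n\to\infty$. (ii) $h_n^d\log^7n=O(1)$.

**K** $K_d$ is a symmetric Lipschitz density with compact support.

**M** $\psi$ is continuously differentiable, $\psi'>0$ and $\psi(0)=0$.

**P** (i) On $\Omega'$, $l$ is continuous and positive, and the conditional law $F_0(\cdot\mid\mathbf x)$ of $T$ is continuous in total variation. (ii) The second derivatives of $\Psi$ in $\mathbf x$ are bounded on $\Omega'\times[t_0,t_1]$. (iii) $F_0(dt\mid\mathbf x)\le C\,F_0(dt)$ for $\mathbf x\in\Omega'$.

**S** Either the bridge is degenerate, or the df's of $R_1,L_1,L_2,R_2$ lie strictly between 0 and 1 on $[t_0,t_1]$.

**Discussion on assumptions.** Assumptions H(ii), P(ii), P(iii) and S are needed only for the rates. P(iii) holds when the conditional density of $\mathbf X$ given $T$ is bounded. S holds when every censoring variable has mass on both sides of the support of $T$.

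**Theorem 3.1.** *Assume M. For any scheme, the following statements are equivalent.*

*(a) The scheme or its reflection is a bridge.*

*(b) In $\mathcal P$, the law of $(Y,\delta)$ determines $F_0$.*

*(c) Among all models with $F\in\mathcal P$, the law of $(Y,\delta,\mathbf X)$ determines $m$ almost everywhere.*

*(d) For every $g>0$, some estimator $\widetilde F_0$ satisfies $\sup_{\mathcal P_g}\mathbb E\|\widetilde F_0-F_0\|_\infty\to0$.*

*If (a) fails, then for every bounded $m$ there are two additive models $T=m(\mathbf X)+\varepsilon$ and $T=m(\mathbf X)+\kappa+\varepsilon'$, with $\kappa\ne0$ and $\mathbb E\psi(\varepsilon)=\mathbb E\psi(\varepsilon')=0$, that give the same observations in law. Moreover, (d) then fails even if all censoring variables must have smooth positive densities on $\mathbb R$.*

**Proposition 3.1.** *Suppose that (a) holds and $F\in\mathcal P$. Then*
$$\varepsilon_n:=\|\widehat F_0-F_0\|_\infty+\int|w_nG-1|\,dF_0\to0\quad a.s.$$
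*Under S, $\varepsilon_n=O(n^{-1/2}\log^4n)$ a.s.*

**Theorem 3.2.** *Suppose that (a) holds and $F\in\mathcal P$. Under H(i), K, M and P(i), $\sup_\Omega|\widehat m-m|\to0$ a.s. Under H, K, M, P and S,*
$$\sup_{\mathbf x\in\Omega}|\widehat m(\mathbf x)-m(\mathbf x)|=O\left(\sqrt{\frac{\log n}{nh_n^d}}+h_n^2\right)\quad a.s.$$

**Remark 3.1.** The choice $h_n=(\log n/n)^{1/(4+d)}$ gives $(\log n/n)^{2/(4+d)}$, the optimal uniform rate for complete data (Stone, 1982).

### 3.1. Special cases

Up to reflection, the degenerate bridges are the three-layer schemes
$$Y=\min\{\max[\min(T,R_1),L_1],R_2\}, \tag{8}$$
where layers may be absent. They include one-sided censoring and both models of Patilea and Rolin. For these schemes, (5) is the only support condition in Theorem 3.2.

If (8) is left-censored once more, it is no longer identifiable, by Lemma A1(iii) below. The median of $T$ and two independent censoring variables is not identifiable either, by Lemma A1(i).

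## 4. Conclusion

Under the positivity condition (5), max–min censoring of a bounded lifetime obeys a dichotomy. For bridges and their reflections, robust regression is possible, and under our regularity conditions it has the complete-data rate. For all other schemes, no estimator is consistent throughout the model.

The classification concerns the whole class $\mathcal P$. Our counterexamples have distributions with gaps in their supports, and we do not study identification under a common support assumption. We prove no rate for a non-degenerate bridge when S fails, and we give no algorithm for (6).

## Appendix. Proofs

The letter $C$ denotes generic constants. We use the standard positivity arguments for cooperative systems (Smith, 1995) and for Riccati equations (Reid, 1972).

### Schemes that are not identifiable

A *face* is obtained from $f$ by fixing some censoring variables at 0 or 1, in such a way that the result still depends on $x_0$. A model for a face is also a model for $f$. To see this, place the variables fixed at 1 before all others, and those fixed at 0 after all others. They are then never the cause.

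In a *staircase* model, $F$ first rises to an initial state at which $f=0$. Time is then divided into slots. In each slot one coordinate rises linearly, until $f=1$. Any remaining mass comes afterwards. The law of $(Y,\delta)$ depends only on the sequence of moving coordinates and on the increments of $f$ over the slots, which we call their masses.

In our staircases, (5) holds and $F_0$ rises in two slots, first to $\pi$ and then to 1. An *obstruction* is a pair of such staircases with the same observed law and different $\pi$. A scheme has an obstruction if and only if its reflection has one.

**Lemma A1.** *There is an obstruction if $f$ has*

*(i) both faces $x_0\vee x_j$ and $x_0x_j$; or*

*(ii) both faces $x_i(x_0\vee x_j)$ and $x_0x_i\vee x_j$; or*

*(iii) both faces $x_i(x_j\vee x_{i'}x_0)$ and $x_ix_{i'}(x_{j'}\vee x_0)$; or*

*(iv) a face $x_i(x_0\vee\bigvee_{j\in J}x_j)\vee\bigwedge_{j\in J}x_j$ with $|J|\ge2$.*

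*Proof.* In each of the following staircases, all slots have equal mass. Unlisted initial values are 0.

| Face | Initial state | Moves |
|---|---|---|
| (i), first | | $x_0\to\frac13,\ x_j\to\frac12,\ x_0\to1$ |
| (i), second | $x_j=\frac12$ | $x_0\to\frac23,\ x_j\to1,\ x_0\to1$ |
| (ii), first | $x_i=\frac23$ | $x_0\to\frac38,\ x_j\to\frac35,\ x_i\to1,\ x_0\to1$ |
| (ii), second | $x_i=\frac25$ | $x_0\to\frac58,\ x_j\to\frac13,\ x_i\to1,\ x_0\to1$ |
| (iii), first | $x_j=\frac14,\ x_{i'}=\frac12$ | $x_i\to1,\ x_0\to\frac23,\ x_{i'}\to1,\ x_0\to1$ |
| (iii), second | $x_{j'}=\frac38,\ x_{i'}=\frac23$ | $x_i\to1,\ x_0\to\frac35,\ x_{i'}\to1,\ x_0\to1$ |

For (iv), choose $l\in J$, start the other variables of $J$ at $s$, and put $\sigma=1-\bar s^{|J|-1}$. Make the moves $x_i\to\xi$, $x_0\to\pi$, $x_l\to y$, $x_0\to1$, $x_i\to1$. Slots 1, 2, 4 and 5 have masses
$$\xi\sigma,\qquad \pi\xi\bar\sigma,\qquad \bar\pi\xi\bar\sigma\bar y,\qquad \bar\xi(1-s^{|J|-1}y).$$
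Fix the first three at $1/2,\beta,\beta$. Each $\xi\in(1/2+2\beta,1)$ then determines $s$, $y$ and $\pi=\beta/(\xi-1/2)$.

As $\beta\to0$, the last mass tends to $\bar\xi(1-s^{|J|-1})$. This function of $\xi$ is positive on $(1/2,1)$ and vanishes at both ends. For small $\beta$, two values of $\xi$ therefore give the same masses. □

**Lemma A2.** *A scheme without an obstruction satisfies (a).*

*Proof.* Identify a Boolean vector with the set of its ones. For $A\subseteq\{1,\dots,k\}$, let $\varphi(A)=f(0,A)+f(1,A)$.

*Step 1.* Call a variable *left* if adding it can change $\varphi$ from 0 to 1, and *right* if adding it can change $\varphi$ from 1 to 2. By Lemma A1(i), no variable is both. Let $\mathcal L$ be the set of left variables. Split $A=(U,V,W)$ into its left, right and remaining variables.

The indicator of $\{\varphi=1\}$ is nondecreasing in $U$, nonincreasing in $V$, and free of $W$. Define
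$$\ell(U)=\mathbf 1_{\{\varphi(U,\emptyset,W)=1\}},\qquad r(V)=\mathbf 1_{\{\varphi(\mathcal L,V,W)\ne1\}}.$$
Since $\varphi$ is monotone, $f=x_0$ when $(\ell,r)=(1,0)$, $f=0$ when $(\ell,r)=(0,0)$, and $f=1$ when $(\ell,r)=(1,1)$. When $(\ell,r)=(0,1)$, $f$ equals a function $\chi(U,V,W)$ free of $x_0$.

A *clause* is the complement in $\mathcal L$ of a maximal set with $\ell=0$. A *term* is a minimal set with $r=1$. If there is no clause or no term, we are done.

For a clause $I$ and a term $J$, put $\epsilon(I,J)=\chi(\mathcal L\setminus I,J,W)$. Freeing $x_i$ and $x_j$, for $i\in I$ and $j\in J$, gives the first face of Lemma A1(ii) if $\epsilon=0$, and the second if $\epsilon=1$. Hence $\epsilon$ does not depend on $W$. Also, intersecting clauses have equal rows, and intersecting terms have equal columns.

*Step 2.* If $r(V)=1$, then
$$\chi(\mathcal L\setminus I,V,W)=1\iff V\text{ contains a term }J\text{ with }\epsilon(I,J)=1. \tag{A1}$$
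One direction follows from monotonicity. Let $V$ be a minimal counterexample to the other.

If some maximal $V_0\subset V$ with $r(V_0)=0$ has $|V\setminus V_0|\ge2$, then freeing $V\setminus V_0$ and one $i\in I$ gives the face of Lemma A1(iv). Otherwise $V$ contains a single term $J$, and $\epsilon(I,J)=0$. For $j\in J$, the faces at $J\setminus\{j\}$ and at $V\setminus\{j\}$ are then those of Lemma A1(ii). This proves (A1).

By reflection, if $\ell(U)=0$, then
$$\chi(U,J,W)=0\iff U\text{ misses a clause }I\text{ with }\epsilon(I,J)=0. \tag{A2}$$

*Step 3.* No $2\times2$ submatrix of $\epsilon$ has an odd sum. Otherwise, by reflection, we may suppose that $\epsilon(I',J)=1$ and that the other entries on $\{I,I'\}\times\{J,J'\}$ vanish. No clause meets both $I$ and $I'$. Starting from $U=\mathcal L\setminus(I\cup I')$ and freeing $i\in I$ and $i'\in I'$ therefore gives $\ell=x_ix_{i'}$. By (A2), the terms $J$ and $J'$ now produce the two faces of Lemma A1(iii).

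It follows that $\epsilon(I,J)=\sigma(I)+\tau(J)$ modulo 2, where $\sigma$ depends only on the row and $\tau$ only on the column. Let $b$ and $c$ indicate that $U$ meets every clause with $\sigma=0$ and $\sigma=1$, respectively. Let $a$ and $e$ indicate that $V$ contains a term with $\tau=0$ and $\tau=1$, respectively. These four functions have disjoint sets of variables.

By (A1) and monotonicity, $f=0$ when $b=e=0$ or $a=c=0$. By (A2) and monotonicity, $f=1$ when $ab=1$ or $ce=1$. Together with Step 1, this gives
$$f=ab\vee bx_0c\vee ce$$
except possibly on the *corner* $\{b=c=0,\ a=e=1\}$. If $\chi=0$ on the corner, the scheme is a bridge. If $\chi=1$ there, it is the reflection of a bridge. It remains to show that $\chi$ is constant on the corner.

*Step 4.* Fix clauses $I$ of $b$ and $I'$ of $c$, and let $U=\mathcal L\setminus(I\cup I')$. Freeing $i\in I$ and $i'\in I'$ gives $b=x_i$ and $c=x_{i'}$. We claim that $\chi(U,\cdot,\cdot)$ is constant on $\{a=e=1\}$.

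Suppose not. At some configuration, adding a variable $j_0$ switches $\chi$ from 0 to 1. By symmetry, $j_0$ is not a variable of $e$. Let $V_a$ and $V_e$ be the variables of $a$ and $e$ present in this configuration. Shrink $V_e$ as far as possible while keeping $e=1$ and keeping the switch. Take a maximal $V_0\subset V_e$ with $e(V_0)=0$, put $J=V_e\setminus V_0$, and choose $l\in J$.

Start the variables of $V_a$ at $s$, the variable $j_0$ at $\vartheta s$, and those of $J\setminus\{l\}$ at $s'$. Start $x_0,b,c,x_l$ at 0, and fix all other variables as in the configuration. For the multilinear extensions, $e=e_0+\bar e_0x_l$ and
$$f=1-(1-ab)(1-ce)+x_0\bar abc\bar e+\omega x_l\bar b\bar c.$$
Here $e_0=0$ if $|J|=1$, and otherwise $e_0$ can be given any value in $(0,1)$. For prescribed $a\in(0,1)$ and $e_0$, varying $\vartheta$ gives $\omega$ every small nonnegative value, locally uniformly in $(a,e_0)$.

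Move $b,c,x_0,x_l$ to values in $(0,1)$, in this order, and then move $x_0,c,b$ to 1. The masses are determined by $A=ab$, $B=ce_0$ and
$$\beta=\pi(b-A)(c-B),\qquad \gamma=\beta\bar\pi\bar x_l/\pi,$$
$$D=\bar b\bar e_0\bar x_l,\qquad E=\bar c(1-A)+cD-\omega x_l\bar b\bar c.$$
Start from a staircase with $\omega=0$, and decrease $c$ slightly while keeping $A,B,\beta,\gamma,D$ fixed. The equations
$$\pi=\frac{\beta}{(b-A)(c-B)},\qquad \bar\pi=\frac{\gamma\bar b}{(b-A)cD}$$
determine $b$, which increases. Hence $\pi/\bar\pi=\beta Dc/\{\gamma\bar b(c-B)\}$ increases strictly. Since $D<1-A$, a small $\omega>0$ restores the value of $E$. This is an obstruction, and the claim follows.

By reflection, $\chi$ is also constant on $\{b=c=0\}$ when $V$ is the union of a term of $a$ and a term of $e$. The two constants agree. By monotonicity, every value of $\chi$ on the corner lies between a value of the second kind and one of the first. □

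### Identification in the bridge

The indicator $\delta$ identifies the group responsible for $Y$, so we treat each group as one variable. Write $(a,b,z,c,e)$ for the df's of $(R_1,L_1,T,L_2,R_2)$, and index $H_j$ and $f_j$ by these letters. The *mirror* symmetry exchanges $(a,b)$ and $(e,c)$. Put
$$u=\bar a\bar c,\qquad p=bu,\qquad v=\bar b\bar e,\qquad q=cv.$$
Then $G=\bar abc\bar e$ and $\bar f=\bar b\bar c+p+q+G\bar z$. Also,
$$f_a=b(\bar c+c\bar e\bar z),\qquad f_b=a(1-ce)+\bar azc\bar e,\qquad f_z=G,$$
and $f_e,f_c$ are the mirror images of $f_a,f_b$. Define
$$\zeta=(\bar a,b,\bar z,c,\bar e),\qquad \mu=(M,N)=(p+G\bar z,\ q+G\bar z).$$
We shall use the identities
$$\bar f-M=\bar b(1-ce),\qquad M+N-\bar f=G\bar z-\bar b\bar c. \tag{A3}$$

Let $F,F'\in\mathcal P$ have the same observed law. They have the same $t_0$ and $t_1$. Before $t_0$, we have $-d\log(1-ab)=(dH_a+dH_b)/\bar H$. Thus they have the same values of $ab$, and likewise of $ce$, at $t_0$.

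For $\tau<t_1$, a *solution* on $[t_0,\tau]$ is a continuous path $y$ in $[0,1]^5$ that starts with these two values and with $z=0$, and satisfies
$$G>0,\qquad z<1,\qquad f_j(y)\,dy_j=dH_j.$$
These equations can be singular at $t_0$. However,
$$G\bar z\le f_a,f_z,f_e\le1,\qquad G(a+z)\le f_b\le a+z,\qquad G(e+z)\le f_c\le e+z. \tag{A4}$$

Write the equations as $dy_j=\{f_j(F)/f_j(y)\}\,dF_j$. Inside $f_b$ and $f_c$, replace $a,z,e$ by their integral expressions. By (A4), these expressions are comparable to the corresponding coordinates of $F$. Their derivatives in the path and in the initial values are bounded by multiples of the same coordinates. Each ratio is therefore a smooth non-anticipating functional with bounded derivatives, and Picard's theorem applies.

Consequently, a solution is determined by $(b,c)(t_0)$. It extends to nearby initial values and times, possibly slightly outside the cube, and it is continuously differentiable in the initial values. Its derivatives, called *variations* and marked by dots, satisfy
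$$d\dot y_j=-(\dot f_j/f_j)\,dy_j,\qquad \dot f=0,\qquad |\dot y_j|\le Cy_j.$$

**Lemma A3.** *Along any solution, the map from variations to $\dot\mu(\tau)\in\mathbb R^2$ is bijective. If $\dot\mu(\tau)\ge0$, then $\dot\zeta\ge0$ on $[t_0,\tau]$.*

*Proof.* First consider any nondecreasing path in the open cube, with its own $H_j$. Start the variations from the condition that $ab$, $ce$ and $f$ are unchanged. Direct substitution gives
$$d\bar a=-\frac{\bar a}{M}\,dH_a,\qquad db=\frac{b\bar b}{b\bar H-M}\,dH_b,\qquad d\bar z=-\frac{dH_z}{G},$$
$$dM=-dH+\frac{b(\bar H-M)}{b\bar H-M}\,dH_b+\frac{\bar b-\bar H+M}{H-ab}\,dH_c+\frac{\bar b}{\bar b+\bar ab\bar z}\,dH_e,$$
together with their mirror images.

Each right side in the first line is nondecreasing in $\mu$ and in the other coordinates of $\zeta$. The right side in the second line is nonincreasing in $\zeta$. For its $dH_c$ term, use that the coefficient equals $\bar be/f_c\le1$. Thus
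$$d\dot\zeta=A\dot\zeta+B\dot\mu,\qquad d\dot\mu=-E\dot\zeta+D\dot\mu.$$
The coefficients are matrices of measures. Here $B,E\ge0$, $D$ is diagonal, and $A$ is nonnegative off the diagonal.

Initially $\dot M=(1-ce)\dot b$ and $\dot N=(1-ab)\dot c$, and we find $\dot\zeta=\mathsf R\dot\mu$ with $\mathsf R\ge0$. As long as $\dot\mu$ determines the variation, this relation persists, with
$$d\mathsf R=A\mathsf R+B+\mathsf RE\mathsf R-\mathsf RD.$$
This equation preserves $\mathsf R\ge0$.

All partial derivatives of $G\bar z-\bar b\bar c$ in $\zeta$ are at least $G\bar z$. By (A3), the entries of $\mathsf R$ are therefore at most $1/(G\bar z)$. So $\mathsf R$ never explodes, and $\dot\mu$ always determines the variation. Finally, the equation $d\dot\mu=(D-E\mathsf R)\dot\mu$ preserves nonnegativity backwards in time. This proves the lemma in the open cube.

For a general solution, apply this to $(1-\eta)y+\eta/2$. Put $\nu(t)=\sup_{s\le t}|\dot y(s)|$. By (A4), uniformly in $\eta$,
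$$|\dot y_j|\le C\nu y_j,\qquad |d\dot y_j|\le C\nu\,dy_j.$$
Gronwall's inequality gives boundedness, equicontinuity, and uniqueness for the limiting equations. The variations thus converge to those of $y$ as $\eta\to0$, and the bound on $\mathsf R$ and the sign properties pass to the limit. A nonzero variation never vanishes, because the equations are regular on $(t_0,\tau]$. Hence bijectivity also persists. □

**Lemma A4.** *For each $\tau<t_1$ there is a solution $y$ such that $\mu(y(\tau))=\mu(F(\tau))\vee\mu(F'(\tau))$ and $\zeta(y)\ge\zeta(F)\vee\zeta(F')$ on $[t_0,\tau]$.*

*Proof.* Start from $F$, and move the initial values so that $\mu(y(\tau))$ follows the segment to the required value. Lemma A3 makes this possible locally, and shows that $\zeta(y)$ increases along the way.

By (A3), the inequalities $M,N\le\bar H(\tau)$ keep $b,c\le1$. Since $G$ and $\bar z$ increase, the bounds (A4) hold uniformly. The construction therefore reaches the end of the segment. Do the same from $F'$.

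The two resulting solutions depend continuously on $\tau$. They coincide for $\tau=t_0$, where $\mu$ is an injective affine function of $(b,c)$. The set of $\tau$ for which they coincide is closed. It is open by Lemma A3 and the inverse function theorem. So they coincide for all $\tau$. □

**Lemma A5.** *We have $F=F'$ on $[t_0,t_1]$.*

*Proof.* Suppose that $F(t_0)\ne F'(t_0)$. Evaluate $G$ at $\zeta(F)\vee\zeta(F')$, and call the result $G^*$. It dominates both $G(F)$ and $G(F')$, and it dominates one of them strictly near $t_0$. Hence $\int dH_z/G^*<1$.

Let $y$ be a limit point, as $\tau\uparrow t_1$, of the terminal states in Lemma A4. Then $\bar z(y)>0$. By (A3), $\mu(y)$ differs from both $\mu(F(t_1))$ and $\mu(F'(t_1))$. After exchanging $F$ and $F'$ if necessary, $y$ shares $M$ with $F(t_1)$ and shares $N$ with $F'(t_1)$. Now
$$p=M-G\bar z,\qquad u=p/b,\qquad v=\frac{\bar f-M}{c+\bar c/\bar e},\qquad q=cv. \tag{A6}$$
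Passing from $F(t_1)$ to $y$ thus decreases $p,u$ strictly and does not decrease $q,v$. The mirror statement holds for $F'(t_1)$. Therefore, at $t_1$,
$$p>p',\qquad u>u',\qquad q<q',\qquad v<v'. \tag{A7}$$

We show that (A7) is impossible. After $t_1$ we have $z=1$ and
$$\bar af_a=p,\qquad \bar bf_b=\bar H-u,\qquad \bar cf_c=\bar H-v,\qquad \bar ef_e=q. \tag{A8}$$
Let $t_2\le\infty$ be the first time at which $uv'=0$. It exists because $bu\le\bar H\to0$. While (A7) holds,
$$d\frac{\bar a'}{\bar a}=-\Big(1-\frac{p'}p\Big)\frac{da'}{\bar a},\qquad d\frac{\bar c'}{\bar c}=-\frac{v'-v}{\bar H-v}\,\frac{dc'}{\bar c}.$$
When $b'>b$, we also have
$$d\log\frac{b'}b=\Big(\frac{b\bar b'(\bar H-u)}{b'\bar b(\bar H-u')}-1\Big)d\log b\le0.$$
So $\bar a'/\bar a$, $\bar c'/\bar c$ and $\max(1,b'/b)$ are nonincreasing. Their product is $\max(u'/u,p'/p)$. The mirror statements hold with the primes exchanged. Hence $u'/u$, $p'/p$, $v/v'$ and $q/q'$ stay below some $\theta<1$ on $[t_1,t_2)$.

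Next, $da=\{b'\bar c'/(b\bar c)\}\,da'$. By the monotonicity just proved, the total increase of $a$ on $[t_1,t_2)$ is at most $\theta\bar a(t_1)$. Thus $\bar a$, and likewise $\bar e'$, is bounded away from zero.

Finally, let $t\ge t_1$. If $L_1\le t<\min(R_1,L_2)$, then $Y>t$ and its cause is $R_1$ or $L_2$. This event has probability $p$ under $F$. The mirror event has probability $q'$ under $F'$ and involves the other two causes. Consequently $\bar H\ge p+q'$, and
$$(1-\theta)c'\bar b'\bar e'\le q'-q\le\bar b\bar c\le C\bar b'\bar c.$$
So $\bar c$, and likewise $\bar b'$, is bounded away from zero. This contradicts the definition of $t_2$.

Hence $F(t_0)=F'(t_0)$, and uniqueness of solutions finishes the proof. □

### Stability

Okamoto's (1958) inequality states that a binomial variable $B$ with parameters $(n,\pi)$ satisfies
$$\mathbb P\big(|\sqrt{B/n}-\sqrt\pi|\ge\lambda\big)\le2e^{-n\lambda^2}.$$
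Apply it to intervals whose endpoints lie on a quantile grid of mesh $1/n$. This gives $\rho(H_n,H)\le\lambda_n$ with probability $1-O(n^{-2})$, uniformly in $F$. On that event, if $F\in\mathcal P_g$, the criterion (6) gives
$$\widehat F\in\mathcal P_{g/3},\qquad \rho(H^{\widehat F},H)\le4\lambda_n/g. \tag{A9}$$

**Lemma A6.** *For a bridge, if $F^{(n)},F'^{(n)}\in\mathcal P_g$ and the $\rho$-distance between their observed laws tends to 0, then $\|z^{(n)}-z'^{(n)}\|_\infty\to0$. If $F'^{(n)}=F$ is fixed, all five coordinates converge at every time at which $0<z<1$.*

*Proof.* Parametrize each pair of paths by the sum of their ten coordinates. They become 1-Lipschitz, so a subsequence converges uniformly. The integrals in (4) converge, and the limits belong to $\mathcal P_g$. The limits have the same observed law, so Lemma A5 applies. □

The next lemma treats one layer of censoring. Its proof uses the Duhamel identity (Gill and Johansen, 1990).

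**Lemma A7.** *Let $S,V,S',V':[s,t]\to[0,1]$ be continuous and nonincreasing, with $V,V'\ge g$. Suppose that $|S(s)-S'(s)|$, $|SV-S'V'|$ and $|\int_s^{\cdot}(V\,dS-V'\,dS')|$ are at most $\epsilon<1/2$. Then*
$$|S-S'|\le C\epsilon,\qquad |V-V'|\le C\epsilon/S.$$
*If moreover $0\le d\nu\le-dS$ and $|\int_s^{\cdot}(V\,d\nu-V'\,d\nu')|\le\epsilon$, then $|\int_s^{\cdot}d(\nu-\nu')|\le C\epsilon\log(1/\epsilon)$.*

*Proof.* While $S>0$,
$$d\frac{S'}S=\frac{V'dS'-V\,dS}{SV'}+\frac{SV-S'V'}{S^2V'}\,dS.$$
Integrate, using integration by parts and the monotonicity of $SV'$ for the first term. Multiplying by $S$ gives $|S-S'|\le C\epsilon$. This extends to $\{S=0\}$ by monotonicity, and it implies the second bound.

For the last bound, write
$$d(\nu'-\nu)=\frac{V'd\nu'-V\,d\nu}{V'}+\Big(\frac V{V'}-1\Big)d\nu,$$
and use $\int\min(1,\epsilon/S)\,|dS|\le C\epsilon\log(1/\epsilon)$. □

For the non-degenerate bridge we need a quantitative form of the argument after (A7). The next two lemmas concern paths after $t_1$, where $z=1$, that start in a fixed compact subset of $(0,1)^4$.

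A tilde denotes division by $\bar H$. Put $\Lambda_j=-\log\bar y_j$, $\Lambda=\sum_j\Lambda_j$ and $d\nu_j=dH_j/\bar H$. By (A8), $d\nu_j=k_j\,d\Lambda_j$, where
$$(k_a,k_b,k_c,k_e)=(\tilde p,\ 1-\tilde u,\ 1-\tilde v,\ \tilde q).$$
Let $s_1,\dots,s_4$ be the logits of $\tilde p,\tilde u,1-\tilde q,1-\tilde v$. Direct calculation gives
$$\begin{aligned}
ds_1&=-\frac{d\nu_a}{\tilde p}+\frac{\tilde u\,d\nu_b}{\tilde p(1-\tilde u)}-\frac{\tilde v\,d\nu_c}{(1-\tilde p)(1-\tilde v)}+\frac{d\nu_e}{1-\tilde p},\\
ds_2&=\frac1{1-\tilde u}\Big(-\frac{1-\tilde p}{\tilde p}\,d\nu_a+d\nu_b-\frac{\tilde v\,d\nu_c}{1-\tilde v}+d\nu_e\Big),
\end{aligned}\tag{A10}$$
and mirror equations for $-s_3$ and $-s_4$. Write this system as $ds_i=\sum_jW_{ij}(s)\,d\nu_j$. It is cooperative: $W_{ij}$ is nondecreasing in $s_l$ for $l\ne i$.

The coordinates $a,b,c,e$ are bounded below. Hence $\tilde p\asymp\tilde u$, $1-\tilde p\asymp1-\tilde u$ and $\tilde v\asymp\tilde q$. Also $\tilde q\le1-\tilde p$ and $\tilde p\le1-\tilde v$. Put $\sigma_1=\sigma_2=\tilde p(1-\tilde p)$ and $\sigma_3=\sigma_4=\tilde q(1-\tilde q)$. Then
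$$|W_{ij}|k_j\le C,\qquad |W_{ij}|\le C/\sigma_i,\qquad \big|\nabla_s\log|W_{ij}|\big|\le C. \tag{A11}$$

**Lemma A8.** *Along such a path in the open cube, there is a variation with fixed data for which $\xi=\dot s$ satisfies $\xi_i(t_1)\asymp1$ and $\xi_i\ge C^{-1}(\bar H\sigma_i)^{-1/2}$.*

*Proof.* Start with $\dot f=0$ and with $-\dot a,\dot b,-\dot c,\dot e$ positive and of order 1. While these signs hold, $\dot p,\dot u>0>\dot q,\dot v$. By (A8), each $|\dot y_j|/\bar y_j$ is then nondecreasing, so the signs persist.

We claim that
$$\frac{\dot p}{\bar H-p}\le\frac{\dot u}{\bar H-u},\qquad \frac{\dot p}{\bar H-p}\le\frac{|\dot v|}{v}. \tag{A12}$$
Since $\dot f=0$, we have $f_b\dot b\le f_a|\dot a|+f_c|\dot c|\le\bar H\dot u/u$. The first inequality follows from $\dot p=b\dot u+u\dot b$ and $(\bar H-p)/(\bar H-u)=b+\bar H/f_b$. The second follows by differentiating $\bar H-p=v(c+\bar c/\bar e)$, whose last factor has a nonnegative variation.

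Linearizing $dp=-dH_a+(u-p)\,d\Lambda_b-p\,d\Lambda_c$ gives
$$d\dot p=\Big(\frac{\bar H-p}{\bar H-u}\dot u-\dot p\Big)d\Lambda_b+\Big(\frac{p|\dot v|}{\bar H-v}-\dot p\Big)d\Lambda_c.$$
Consider
$$\Phi=\frac{\dot p\,|\dot q|\,\bar H}{(\bar H-p)(\bar H-q)}.$$
An increase of $a$ leaves $\dot p$, $\dot q$, $q$ and $\bar H-p$ unchanged and decreases $\bar H$, so it increases $\Phi$.

Under an increase of $c$, $|\dot q|$ does not decrease, by the mirror form of (A12). Moreover,
$$d\log(\bar H-q)=-d\Lambda_c,\qquad d\log(1-\tilde p)=\frac{pv}{\bar H(\bar H-p)}\,d\Lambda_c.$$
Using (A12) again,
$$d\log\Phi\ge\frac{pv}{\bar H-p}\Big(\frac1{\bar H-v}-\frac1{\bar H}\Big)d\Lambda_c\ge0.$$
By mirror symmetry $\Phi$ is nondecreasing, and hence $\Phi\ge1/C$.

The mirror form of (A12) also gives $|\dot q|/(\bar H-q)\le\dot u/u\le\dot p/p$. Therefore $\dot p^2\ge p(\bar H-p)/(C\bar H)$, which is the bound for $\xi_1$. The first inequality in (A12) gives $\xi_2\ge b\xi_1$. The other two bounds follow by symmetry. □

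**Lemma A9.** *Fix a model $F$ whose state at $t_1$ lies in $(0,1)^4$. Fix a vector $\xi^0$ at this state with $\dot f=0$ and $\dot p,\dot u>0>\dot q,\dot v$. Let $F'$ run through models with $z'(t_1)=1$ whose observed laws are within $\rho$-distance $\lambda\to0$ of that of $F$. If*
$$F'(t_1)-F(t_1)=\kappa\xi^0+o(\kappa)+O(\lambda),\qquad\kappa\to0,$$
*then $\kappa=O(\lambda\log^2(1/\lambda))$.*

*Proof.* Put $L=\log(1/\lambda)$. Suppose that $|\kappa|/(\lambda L^2)\to\infty$ along a subsequence. By symmetry, take $\kappa>0$.

In both models, replace each censoring survival function by its maximum with $\lambda^2$. The laws change by $O(\lambda^2)$ in total variation, and hence by $O(\lambda)$ in $\rho$. Now $\bar H,\bar H'\ge\lambda^4$, and both are $O(\lambda^2)$ at infinity.

For $\theta\in[0,1]$, let $H^\theta$ be the mixture that gives $H'$ the weight $\sin^2(\pi\theta/2)$. For every interval $I$,
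$$|\partial_\theta H_j^\theta(I)|\le C\lambda\sqrt{H_j^\theta(I)},\qquad |\partial_\theta\bar H^\theta|\le C\lambda\sqrt{\bar H^\theta}. \tag{A13}$$
At $t_1$, interpolate $a,b,c$ linearly in $\theta$, and choose $e$ so that $f=H^\theta(t_1)$. Let $y^\theta$ solve (4) with data $H^\theta$ from this state. Then $\eta=\partial_\theta s$ satisfies $\eta_i(t_1)\ge\kappa/C$.

Consider an interval $[t_1,\tau]$ on which all $y^\theta$ exist and all their survival coordinates exceed $\lambda^9$. On it, $\Lambda\le CL$. Fix $\theta$, and take $\xi$ from Lemma A8. By (A10) and (A11),
$$d\xi=dA\,\xi,\qquad d\eta=dA\,\eta+\sum_jW_{\cdot j}\,d(\partial_\theta\nu_j),$$
where $dA$ is nonnegative off the diagonal and $|dA|\le C\,d\Lambda$. The ratios $r_i=\eta_i/\xi_i$ satisfy
$$dr_i=\sum_{l\ne i}(r_l-r_i)\frac{\xi_l}{\xi_i}\,dA_{il}+dE_i,\qquad dE_i=\sum_j\frac{W_{ij}}{\xi_i}\,d(\partial_\theta\nu_j). \tag{A14}$$
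Since $|\xi|\le Ce^{C\Lambda}$, we have
$$\int\sum_{l\ne i}\frac{\xi_l}{\xi_i}\,dA_{il}=\int(d\log\xi_i-dA_{ii})\le CL. \tag{A15}$$
In particular, $\log\xi_i$ has total variation at most $CL$.

We now bound $E_i$. Dropping the superscript $\theta$,
$$d(\partial_\theta\nu_j)=\frac{d(\partial_\theta H_j)}{\bar H}-\frac{\partial_\theta\bar H}{\bar H}\,d\nu_j.$$
By (A11), (A13) and Lemma A8, the second term contributes at most $C\lambda L$.

For the first term, put $\phi=W_{ij}/(\xi_i\bar H)$. By (A11) and Lemma A8, $|\phi|\sqrt{k_j\bar H}\le C$, and $\log|\phi|$ has total variation at most $CL$. Moreover,
$$f_a\asymp\bar c,\qquad f_e\asymp\bar b,\qquad f_b\asymp\bar c+\bar e,\qquad f_c\asymp\bar a+\bar b,$$
and the right sides are nonincreasing. Hence $H_j(t,t']\le Ck_j(t)\bar H(t)$ for $t<t'\le\tau$. Integration by parts and (A13) give
$$\Big|\int_{t_1}^{t'}\phi\,d(\partial_\theta H_j)\Big|\le|\phi(t_1)\,\partial_\theta H_j(t_1,t']|+\int_{t_1}^{t'}|\partial_\theta H_j(t,t']|\,|d\phi(t)|\le C\lambda L.$$
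Thus $\sup|E_i|\le C\lambda L$.

Without its last term, (A14) cannot decrease $\min_ir_i$. Applying this to $r-E$ and using (A15) gives
$$r_i\ge\kappa/C-C\lambda L^2\ge\kappa/(2C).$$
Therefore $\tilde p$ increases with $\theta$, and $\tilde q$ decreases with $\theta$. Comparison with $\theta=0$ and $\theta=1$ gives $p,q\ge\lambda^8/C$ for every $\theta$. No survival coordinate can then reach $\lambda^9$, so the argument holds for all $\tau$.

Finally, $r_1\ge\kappa/(2C)$ and Lemma A8 give
$$\partial_\theta\arcsin\sqrt{\tilde p}\ge\frac{\kappa}{C\sqrt{\bar H^\theta}}.$$
Integrate over $\theta$ and let $t\to\infty$. We obtain $\kappa\le C\lambda$, a contradiction. □

***Proof of Proposition 3.1.*** By reflection we may assume that the scheme is a bridge. Almost surely, (A9) holds for all large $n$. Put $F'=\widehat F$, and let $\lambda$ be a sufficiently large fixed multiple of $\lambda_n$.

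Lemma A6 gives $\|\widehat F_0-F_0\|_\infty\to0$. The functions $w_n$ are uniformly bounded and have uniformly bounded variation. Integration by parts gives
$$\int_{-\infty}^t(w_nG-1)\,dF_0=\widehat F_0(t)-F_0(t)+O(\lambda) \tag{A16}$$
uniformly in $t$. By Helly's theorem, every subsequence of $w_n$ has a pointwise convergent subsequence. By (A16), its limit is $1/G$ almost everywhere for $F_0$. Hence $\varepsilon_n\to0$.

By (A16), it now suffices to bound $\int|w_nG-1|\,dF_0$. Let $[s,t]$ be the intersection of the two intervals spanned by the supports of $F_0$ and $\widehat F_0$. Both laws put mass $O(\lambda^2)$ outside it, and $w_n=1/\widehat G$ on it.

*Degenerate case.* By reflection, the scheme is (8). Put $Z_1=\min(T,R_1)$ and $Z_2=\max(Z_1,L_1)$. Apply Lemma A7 three times:

1. On $(-\infty,t]$, with the survival functions of $Z_2$ and $R_2$.
2. On $[s,t]$ in reversed time, with the df's of $Z_1$ and $L_1$. Both df's of $Z_1$ are $1-O(\lambda^2)$ at $t$.
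3. On $[s,t]$, with the survival functions of $T$ and $R_1$. Both survival functions of $T$ are $1-O(\lambda^2)$ at $s$.

Each application supplies the subdistributions needed for the next, at the cost of one logarithm. In each, $S\ge gz\bar z$. Thus $|\widehat G-G|\le C\lambda\log^2(1/\lambda)/(z\bar z)$ on $[s,t]$. Since $|\widehat G-G|\le1$ as well, integration against $dz$ gives $O(\lambda\log^3(1/\lambda))$.

*Non-degenerate case.* Move into $[t_0,t_1]$ the mass of $\widehat F_0$ that lies outside it. This changes $\rho$ by $O(\lambda)$ and leaves $\widehat G$ unchanged.

By S, all $f_j(F)$ are bounded below on $[t_0,t_1]$, so (4) is a regular differential system near $F$. By integration by parts and Gronwall's inequality, its solutions are Lipschitz in the initial state and in the supremum norm of the data. With Lemma A6, this gives $F'\to F$ uniformly on $[t_0,t_1]$. The values of $ab$ and $ce$ at $t_0$ differ by $O(\lambda)$. Therefore, for some variation $\dot y\to0$,
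$$F'-F=\dot y+o(|\dot y|)+O(\lambda)\quad\text{on }[t_0,t_1].$$

In Lemma A3, take variations of unit initial size with $\dot\mu(\tau)$ proportional to $(1,0)$ and to $(0,1)$, and let $\tau\uparrow t_1$ along a subsequence. We obtain nonzero variations $\dot y^1,\dot y^2$ with $\dot\zeta\ge0$ throughout. At $t_1$, the first has $\dot N=0$ and the second has $\dot M=0$.

For both, $-\dot z(t_1)=\int(\dot G/G)\,dz>0$. By (A3), they are therefore linearly independent. Normalize them by $\dot z(t_1)=-1$, and put $\xi^0=\dot y^1-\dot y^2$. Differentiating (A6) and its mirror image shows that $\xi^0$ has $\dot p,\dot u>0>\dot q,\dot v$ at $t_1$.

Since $z'(t_1)=z(t_1)=1$, it follows that $F'-F=\kappa\xi^0+o(\kappa)+O(\lambda)$ on $[t_0,t_1]$, with $\kappa\to0$. Lemma A9 now gives
$$\sup_{[t_0,t_1]}|\widehat G-G|=O(\lambda\log^2(1/\lambda)).$$
In both cases, $\varepsilon_n=O(n^{-1/2}\log^4n)$. □

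***Proof of Theorem 3.1.*** Suppose that (a) holds. Lemma A5 gives (b). Then $G=dH_0/dF_0$ is determined, and so is
$$\mathbb P(T\in dt,\mathbf X\in d\mathbf x)=\mathbb P(Y\in dt,\delta=0,\mathbf X\in d\mathbf x)/G(t).$$
This gives (c). Statement (d) follows from (A9) and Lemma A6.

Suppose that (a) fails. Lemma A2 provides an obstruction, so (b) and (d) fail. Approximate its censoring laws in total variation, to within $o(1/n)$, by laws with smooth positive densities. The two samples then have total variation distance $o(1)$, the constant in (5) stays bounded below, and the df's of $T$ stay apart. Hence (d) also fails in this smaller class.

Given a bounded $m$, let $\varepsilon$ be independent of $\mathbf X$, uniform on $[0,1]$ with probability $\pi$ and uniform on $[A,A+1]$ otherwise. For large $A$, the two slots of $T$ can be chosen to contain the two corresponding ranges of $m(\mathbf X)+\varepsilon$. The two models of the obstruction then give the same law of $(Y,\delta)$ conditionally on $\mathbf X$.

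By M, the root of $\mathbb E\psi(\varepsilon-\theta)=0$ is strictly decreasing in $\pi$. A translation of time gives the two stated additive models, and (c) fails. □

***Proof of Theorem 3.2.*** Define
$$Q_n(\mathbf x,t)=\frac1{nh_n^d}\sum_{i=1}^nK_d\Big(\frac{\mathbf x-\mathbf X_i}{h_n}\Big)\mathbf 1_{\{\delta_i=0,\,Y_i\le t\}}.$$
It is Lipschitz in $\mathbf x$ and monotone in $t$, and its variance is $O(1/(nh_n^d))$. Bernstein's inequality on a grid of polynomial size and the Borel–Cantelli lemma give
$$\sup_{\mathbf x\in\Omega,\,t}|Q_n-\mathbb EQ_n|=O\Big(\sqrt{\log n/(nh_n^d)}\Big)\quad a.s.$$

We have $\widehat\Psi(\mathbf x,\theta)=\int w_n(t)\psi(t-\theta)\,Q_n(\mathbf x,dt)$. For $\theta\in[t_0,t_1]$, the integrand is uniformly bounded and has uniformly bounded variation on $[t_0,t_1]$. Integration by parts therefore allows us to replace $Q_n$ by $\mathbb EQ_n$, with an error of the same order. The resulting expression differs from $\int K_d(\mathbf s)\Psi(\mathbf x-h_n\mathbf s,\theta)\,d\mathbf s$ by at most
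$$C\sup_{\mathbf x\in\Omega'}\int|w_nG-1|\,dF_0(\cdot\mid\mathbf x).$$

Under P(i), the conditional densities with respect to $F_0$ exist and form a compact subset of $L^1(F_0)$. The last quantity thus tends to 0, by Proposition 3.1. Under P(iii) and S it is $O(n^{-1/2}\log^4n)$, which H(ii) absorbs into the first term of (2). The smoothing bias is $o(1)$ under P(i), and $O(h_n^2)$ under K and P(ii).

For large $n$, $Q_n(\mathbf x,t_1)>0$ on $\Omega$. The root $\widehat m(\mathbf x)$ then exists, is unique and lies in $[t_0,t_1]$. By M and P(i), $|\partial_\theta\Psi|$ is bounded below on $\Omega\times[t_0,t_1]$. Hence
$$\sup_\Omega|\widehat m-m|\le C\sup_{\Omega\times[t_0,t_1]}|\widehat\Psi-\Psi|,$$
which proves both statements. □
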